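# High-Precision Equilibrium in Multi-tier Supply Trees Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential supply chain game of Jiang, Lin and Nguyen on trees with linear end markets, where each firm responds to the offer it receives. If all markets share a demand intercept, the equilibrium can be found in polynomial time. We show that with two intercepts, computing the outcome of an $\varepsilon$-equilibrium is PSPACE-complete when $\varepsilon$ is written in binary. Exact equilibria always exist, but their total flow is PSPACE-hard to approximate within any constant factor. We also give an approximation scheme for $\varepsilon$-equilibria and an algorithm that is exponential only in the number of tiers.

## 1 Introduction

A reseller choosing a wholesale price must anticipate every firm between it and the consumers. The standard analysis starts at the end markets and works upstream, summarizing each firm by a derived demand curve. Jiang, Lin and Nguyen [11] carried this out for series parallel networks with one market and obtained a linear time algorithm. They also gave a polynomial time algorithm for series parallel networks with one source and several markets (SMSPGs), provided that the markets have the same demand intercept.

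With different intercepts, they found that the derived curves can be discontinuous. Their first open problem asks for an efficient equilibrium algorithm for SMSPGs. They suspected intractability, but saw no clear route to a proof.

We determine the complexity of this problem on trees, the simplest SMSPGs. In a tree no two firms compete, and the game is just repeated double marginalization with linear demand. A firm passes only a price and a quantity to each buyer. Nevertheless, the producer's choice between a high and a low price can decide any problem in PSPACE.

### 1.1 Our Contribution

All results concern trees with linear markets. A strategy is a function of the offer received.

- **Two intercepts give PSPACE-completeness.** Computing an $\varepsilon$-equilibrium outcome, with $\varepsilon$ in binary, is PSPACE-complete even if the production cost is $1$ and every intercept is $2$ or $4$. The hardness covers exact equilibria, so the algorithm sought in [11] does not exist unless P = PSPACE.
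- **The hardness concerns large differences in the outcome.** The total flow at an exact equilibrium is PSPACE-hard to approximate within any constant factor. Deciding whether the producer prices high or low at an exact equilibrium is PSPACE-hard even if every market has price $2-X$ or $4-X$.
- **Both depth and precision are needed.** An $\varepsilon$-equilibrium outcome can be found in time polynomial in the input length and $W^*/\varepsilon$, where $W^*$ is the first-best welfare. It can also be found in time $2^{O(d)}$ times a polynomial, where $d$ is the depth. The Exponential Time Hypothesis (ETH) rules out $2^{o(d)}$.

### 1.2 Proof Techniques

**Firms as gates.** Give a reseller a large local market, so that its demand is a small perturbation $f$ of a linear function. In suitable coordinates, a supplier with cost $u$ charges it a price $y$ maximizing $f(y)-(y-u)^2$. The supplier's own demand is then perturbed by $u-y$. A tree therefore computes with real functions, using this operation and positive sums.

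**Clocks.** Four such gates double the number of teeth of a sawtooth, so a short chain produces exponentially many. The difficulty is that a gate can turn an error $\nu$ into $\sqrt\nu$. We track displacement of the teeth separately from noise between them. Each doubling multiplies the displacement by a constant and resets the noise.

**Quantifiers.** We assign a short price interval to each truth assignment. Clocks let us evaluate a formula on all intervals at once. Another gate merges neighboring intervals, which eliminates a quantifier without copying the subtree below it.

### 1.3 Related work

The closest work is [11]. We use its model, and its two-market example with a high and a low price strategy is our basic switch. Double marginalization goes back to Spengler [16]. Tractable models of multi-tier competition and pricing appear in [1, 2, 3, 4, 8]. Recent PPAD-hardness results for network Cournot competition with nonlinear demand [6] and for Bertrand networks [7] concern simultaneous competition, which is absent here.

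Hardness beyond NP is known for multilevel linear programs [10, 18], combinatorial Stackelberg pricing [5], and sequential versions of combinatorial games [15]. Those reductions place the formula in constraints or action sets. A supply tree has neither available for this purpose.

Several ingredients have precedents. Our gate is the residual of Moreau's proximal map [14], and its response to a spike is the N-wave of Burgers' equation [12]. Doubling a sawtooth with depth is familiar from neural networks [19]. Laying truth assignments along a line by periodic or compressed patterns appears in [17, 13].

### 1.4 Organization

Section 2 defines the game. Section 3 gives the algorithms, and Section 4 gives the reduction. Section 5 lists the remaining questions. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Model

**The game.** A *supply tree* is an out-tree with $n$ nodes, depth $d$ and root $s$. Each leaf $t$ is a market with price $a_t-b_tX_t$, where $b_t>0$. All other nodes are firms. The source $s$ has unit cost $a_s$, with $0<a_s<a_t$ for every $t$. Let $B(i)$ be the set of children of $i$. Joining all leaves to a new sink gives a series parallel graph, so every supply tree is an SMSPG.

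A firm $i$ receives an offer $(c,q)$, consisting of a unit price and a maximum quantity. The source is treated as receiving $(a_s,\infty)$. A *decision* of $i$ consists of:

- a purchase $x\in[0,q]$;
- a nonnegative offer $(p_j,q_j)$ to each firm $j\in B(i)$;
- a quantity $q_t\ge0$ for each market $t\in B(i)$.

The outgoing quantities sum to at most $x$. A *strategy* assigns a decision to every offer. If $x_j(p,q)$ is the purchase prescribed by the strategy of $j$, the utility of $i$ is
$$\Pi_i=\sum_jp_j\,x_j(p_j,q_j)+\sum_t(a_t-b_tq_t)q_t-cx.$$

**Definition 2.1.** A strategy profile is an *$\varepsilon$-equilibrium* if, at every offer, no firm can gain more than $\varepsilon$ by changing its decision. An *equilibrium* is a $0$-equilibrium. The *outcome* is the list of decisions actually taken, and the *flow* $X_s$ is the amount sold by $s$.

The definition in [11] also requires the offers actually made to be accepted in full. The equilibria we construct have this property, and our lower bounds do not need it.

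**Proposition 2.1.** *Every supply tree has an equilibrium.*

The problem **Tree-Equilibrium** takes a rational supply tree and a rational $\varepsilon>0$, of total binary length $\mathcal L$. It asks for the outcome of some $\varepsilon$-equilibrium.

**Observation 2.1.** *Suppose the descendants of $j$ play $\varepsilon$-optimally at every offer. If a decision of $j$ buys $x$ at price $p$ and earns $\Pi_j$, then for every $a\ge0$,*
$$\Pi_j+(p-a)x\le(n-1)\varepsilon+\sum_{t\text{ below }j}\frac{(a_t-a)_+^2}{4b_t}.\tag{1}$$

Indeed, the utilities in the subtree sum to its market revenue minus $px$. Each descendant earns at least $-\varepsilon$, since it could do nothing. Market $t$ yields at most $aX_t+(a_t-a)_+^2/(4b_t)$, and $\sum_tX_t\le x$.

### 2.2 High and Low Prices

A firm with cost $p$ and unlimited supply sells $(a_t-p)_+/(2b_t)$ to an adjacent market $t$. We call $1/(2b_t)$ the *size* of $t$. The following is a parametrization of the example in [11, Section 5.1].

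**Example 1 (Two Markets).** Let $0<\zeta\le1$. A firm with markets of intercepts $2,4$ and sizes $4-\zeta^2,\zeta^2$ has demand
$$\Delta_\zeta(p)=(4-\zeta^2)(2-p)_++\zeta^2(4-p)_+=\max\{8+2\zeta^2-4p,\ \zeta^2(4-p),\ 0\}.$$
A supplier with cost $c=2-\zeta'$ that charges $p\ge c$ earns
$$\max\Big\{\big(\zeta'+\tfrac{\zeta^2}2\big)^2-4(p-p^L)^2,\ \ \zeta^2\big(1+\tfrac{\zeta'}2\big)^2-\zeta^2(p-p^H)^2,\ \ 0\Big\},\tag{2}$$
where $p^L=(c+2+\zeta^2/2)/2$ and $p^H=(c+4)/2$. For $\zeta'>0$, the square roots of the two peak values differ by $(\zeta'-\zeta)(1-\zeta/2)$. The supplier thus moves from the low price to the high price as $c$ passes $2-\zeta$. At that cost,
$$p^L=2-\tfrac{\zeta(2-\zeta)}4,\quad\Delta_\zeta(p^L)=\zeta(2+\zeta),\qquad p^H=3-\tfrac\zeta2,\quad\Delta_\zeta(p^H)=\tfrac{\zeta^2(2+\zeta)}2.$$
The quantity drops by $J(\zeta)=\zeta(4-\zeta^2)/2$.

## 3 Equilibrium Computation

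Let $\Phi(c)=\sum_t(a_t-c)_+^2/(2b_t)$. The first-best welfare is $W^*=\Phi(a_s)$.

**Theorem 3.1.** *Tree-Equilibrium can be solved within each of the following bounds:*

1. *space $\mathrm{poly}(\mathcal L)$;*
2. *time $\mathrm{poly}(\mathcal L,W^*/\varepsilon)$;*
3. *time $2^{O(d)}\mathrm{poly}(\mathcal L)$.*

All three bounds come from Algorithm 1, with different rounding rules. See Appendix B.

**Algorithm 1: Derived Demand Computation.**

1. Process the firms from the leaves upward. At firm $i$, round each cost $c\ge a_s$ to some $\hat c\ge c$ with $\Phi(c)-\Phi(\hat c)\le\varepsilon$.
2. For each firm $j\in B(i)$, let $p_j(c)$ be the smallest maximizer of $(p-\hat c)D_j(p)$ over $p\ge\hat c$. For each market $t\in B(i)$, let $q_t(c)=(a_t-\hat c)_+/(2b_t)$.
3. Set $D_i(c)=\sum_jD_j(p_j(c))+\sum_tq_t(c)$.
4. Read off the outcome downward from $s$, starting with $c=a_s$. Firm $j$ is offered $(p_j(c),D_j(p_j(c)))$.

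## 4 Hardness of Equilibrium Computation

We reduce from quantified Boolean formulas with a 3-CNF matrix, whose truth is PSPACE-complete [17].

**Theorem 4.1.** *Given such a formula $\Psi$ with $r$ variables and a rational $\zeta\in(0,1]$, one can construct in polynomial time a supply tree and a rational $\varepsilon>0$ with the following properties. The depth is $O(r)$, the cost is $a_s=2-\zeta$, and every $a_t$ is $2$ or $4$. In every $\varepsilon$-equilibrium, and hence in every equilibrium:*

- *if $\Psi$ is true, the source charges less than $2$ and $X_s$ is within $1\%$ of $\zeta(2+\zeta)$;*
- *if $\Psi$ is false, the source charges more than $2$ and $X_s$ is within $1\%$ of $\zeta^2(2+\zeta)/2$.*

The three parts of the next corollary follow by taking $\zeta=1$ and using Theorem 3.1, by taking $\zeta$ small, and by taking $\Psi$ existential.

**Corollary 4.1.**

1. *Tree-Equilibrium is PSPACE-complete, even with $a_s=1$ and all $a_t\in\{2,4\}$.*
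2. *Approximating the flow of an equilibrium within any constant factor is PSPACE-hard.*
3. *Under ETH [9], Tree-Equilibrium has no $2^{o(d)}\mathrm{poly}(\mathcal L)$ time algorithm.*

For exact equilibria, all numerical data can be removed from the input.

**Corollary 4.2.** *Consider supply trees with $a_s=1$ in which every market has price $2-X$ or $4-X$. It is PSPACE-hard to distinguish those where the source charges less than $2$ in every equilibrium from those where it charges more than $2$ in every equilibrium.*

The rest of this section describes the reduction. The proofs are in Appendix C.

### 4.1 Price Circuits

**Definition 4.1.** A *circuit* is a rooted tree. Its leaves are *switches*, each with a rational threshold. Its other nodes, including the root, are *gates*. Each non-root node $j$ has a rational weight $\kappa_j>0$. For $0<\eta\le1$, an *$\eta$-run* assigns an output $w_j:\mathbb R\to\mathbb R$ to each node so that the following hold for every $u$.

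- At a switch with threshold $\alpha$, either $u\le\alpha+\eta$ and $|w_j(u)-1|\le\eta$, or $u\ge\alpha-\eta$ and $|w_j(u)|\le\eta$.
- At a gate $i$, let the *input* be $f_i=\sum_j\kappa_jw_j$, summed over its children. Some $y=y(u)$ maximizes the *objective* $f_i(y)-(y-u)^2$ to within $\eta$ and satisfies $|w_i(u)-(u-y)|\le\eta$.

The output of the circuit is that of its root. Comparing $y$ with $u$ gives
$$(y-u)^2\le f_i(y)-f_i(u)+\eta\le2\sup|f_i|+\eta.\tag{3}$$

Shifting all thresholds translates the output. We can also *dilate* the output $w(u)$ to $Pw(u/P)$. To do so, multiply thresholds and gate weights by $P$, multiply switch weights by $P^2$, and replace $\eta$ by $\eta\min(1,P^2)$.

### 4.2 Clocks and Formulas

For $\rho\in\{1/4,1/2\}$, let $W_\rho(u)=u-k$ if $|u-k|<\rho$ for an integer $k$, and let $W_\rho(u)=0$ otherwise. Thus $W_{1/2}$ is a sawtooth, and $W_{1/4}$ alternates between slopes $1$ and $0$. The *drops* of $W_\rho$ are the points of $\mathbb Z\pm\rho$.

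**Lemma 4.1 (Clocks).** *Given $\rho$, an integer $L\ge2$ and a rational $\delta\in(0,1)$ in binary, one can construct in polynomial time a circuit of depth $O(\log L)$ and a rational $\eta>0$ such that the output $w$ of every $\eta$-run satisfies:*

- *$|w|\le10^4$ on $\mathbb R$, and $w\le\rho+\delta$ on $[-L,L]$;*
- *$|w-W_\rho|\le\delta$ at all points of $[-L,L]$ farther than $\delta$ from the drops.*

**Lemma 4.2 (Formulas).** *Given $\Psi$, one can construct in polynomial time a circuit of depth $O(r)$ and rationals $\eta,\kappa>0$ with the following property. For the output $w$ of any $\eta$-run, $\sup_y(\kappa w(y)-y^2)$ is at least $\kappa/10$ if $\Psi$ is true and at most $-\kappa/10$ if $\Psi$ is false.*

### 4.3 From Circuits to Supply Trees

We first show that quantity limits give a seller almost no advantage. Call a decision at cost $c$ *free* if it is within $2\varepsilon$ of optimal when supply at that cost is unlimited. In an $\varepsilon$-equilibrium, the decision of the source is free.

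**Lemma 4.3 (Derived Demand).** *Fix an $\varepsilon$-equilibrium with $0<\varepsilon\le1/n$ in a tree with all $a_t\le4$. Put $Q=1+\sum_t4/b_t$ and $\xi=25n^2Q\sqrt\varepsilon$. For each firm $j\ne s$ and each $p\ge1$, one can choose a free decision, called the reference decision, whose purchase $D_j(p)$ has the following properties.*

*For $p\ge5$ we have $pD_j(p)\le\xi$. Moreover, take any free decision of a firm $i$ at cost $c\ge1$. Let $x_j$ be the resulting sale to $j$, and put $S_j=\sup_{p\ge c}(p-c)D_j(p)$. Then:*

- *(a) $0\le x-\sum_jx_j-\sum_tq_t\le\xi$;*
- *(b) $|q_t-(a_t-c)_+/(2b_t)|\le\sqrt{\xi/b_t}$;*
- *(c) if $S_j>\xi$, then $p_j>c$, $(p_j-c)D_j(p_j)\ge S_j-2\xi$, and $(p_j-c)|x_j-D_j(p_j)|\le\xi$;*
- *(d) $(c-a)x_j\le2\xi+\sum_{t\text{ below }j}(a_t-a)_+^2/(4b_t)$ for every $a\ge0$.*

**The construction.** Take the circuit of Lemma 4.2 and turn each node into a firm that sells to its children. Add a firm $v$ that sells to the root, and give the root weight $\kappa$. The source sells only to $v$. Let $N$ be the number of firms.

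Fix a small $\sigma>0$. Define
$$z_v=\frac{\zeta(2-\zeta)}4,\qquad M_v=\frac{16z_v^2}{\zeta(2+\zeta)}.$$
For a gate $j$ with seller $i$, define $z_j=z_i/2$ and $M_j=\kappa_j\sigma M_i$. We write the price paid by $v$ or by a gate $i$ as
$$P_i(y)=2-z_i(1-\sigma y).$$
Attach markets as follows.

- The firm $v$ gets markets of intercepts $2,4$ and sizes $4-\zeta^2-M_{\rm root}/z_v$ and $\zeta^2$.
- A gate $i$ gets one market of intercept $2$ and size $(M_i-\sum_jM_j)/z_i$. The sum is over those children that are gates.
- For a switch $j$ with threshold $\alpha$ and seller $i$, put $\zeta_j=z_i(1-\sigma\alpha)$ and $\omega_j=\kappa_j\sigma^2M_i/J(\zeta_j)$. It gets markets of intercepts $2,4$ and sizes $\omega_j(4-\zeta_j^2)$ and $\omega_j\zeta_j^2$.

Finally, set $\varepsilon=\sigma^{8N+40}$.

The notation $O^*(\cdot)$ hides factors that are independent of $\sigma$ and at most $2^{\mathrm{poly}}$ in the encoding length of $(\Psi,\zeta)$. We take $\sigma=2^{-\pi}$ for a sufficiently large polynomial $\pi$ in that length. All market sizes are then positive, and all numbers have polynomial length.

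**Lemma 4.4 (Simulation).** *For every $\varepsilon$-equilibrium of this tree, there is an $\eta$-run whose output $w$ satisfies*
$$D_v(P_v(y))=\Delta_\zeta(P_v(y))+\sigma^2M_v\big(\kappa w(y)+O^*(\sigma)\big)\qquad\text{for }|y|\le\sigma^{-2/3}.$$

By Example 1, a source facing $\Delta_\zeta$ is indifferent between its two prices. The term $\kappa w$ breaks the tie according to the truth of $\Psi$.

## 5 Conclusion

On supply trees, one demand intercept gives a polynomial time problem [11, Proposition 5.1], while two make high-precision equilibrium computation PSPACE-complete. Successive markups alone cause the hardness. It disappears for $\varepsilon$-equilibria if the depth is logarithmic or if $\varepsilon$ is an inverse polynomial fraction of first-best welfare.

We do not prove a PSPACE upper bound for exact equilibria. Our results also leave aside the second problem of [11], on general acyclic networks with a single market.

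# Appendix

## A Proofs in Section 2

### A.1 Proof of Proposition 2.1

Let $\bar a=\max_ta_t$. We define strategies from the leaves upward. We show that the best revenue $R_i(x)$ that firm $i$ can obtain from $x$ units is attained, continuous and bounded, with $0\le R_i(x)\le\bar ax$.

Suppose this holds for a firm $j\in B(i)$. Let $j$ answer $(p,q)$ by buying the largest maximizer of $R_j(x)-px$ on $[0,q]$ and reselling optimally. Let $A_j$ be the closed set of pairs $(p,x)\in[0,\bar a]\times[0,\infty)$ such that $x$ maximizes $R_j(x')-px'$ on $[0,x]$. These offers are accepted in full. Any offer with a positive sale can be reduced to one in $A_j$ with the same revenue. Hence the best revenue from $q$ units on arc $ij$ is
$$\tilde R_j(q)=\max\{px:(p,x)\in A_j,\ x\le q\}\le R_j(q).$$

This function is nondecreasing, and it is right-continuous by compactness. Left-continuity at $q$ is immediate unless the maximum is attained at $(p,q)$ with $p>0$. In that case, for $0\le p'<p$, the point $q$ is the unique maximizer of $R_j(x)-p'x$ on $[0,q]$. So $x_j(p',q')\to q$ as $q'\uparrow q$, and $\tilde R_j(q-)\ge p'q$. Now let $p'\uparrow p$.

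For a market put $\tilde R_t(q)=(a_t-b_tq)q$. Then
$$R_i(x)=\max\Big\{\sum_{j\in B(i)}\tilde R_j(q_j):q_j\ge0,\ \sum_jq_j\le x\Big\}$$
has the required properties. Finally, $R_s(x)-a_sx$ has a maximizer because $R_s$ is continuous and bounded. ∎

**Remark.** Our hardness results for exact equilibria also cover subgame perfect equilibria whose strategies depend on the whole history. By induction, each purchase in such an equilibrium maximizes $R_j(x)-px$ on $[0,q]$. Indeed, if this holds for $j$, its seller can earn at most $\tilde R_j(q)$ on that arc, and can approach this amount by slightly lowering its price. A source with one buyer therefore uses a price and quantity that are also optimal in the equilibrium above.

## B Proofs in Section 3

### B.1 Proof of Theorem 3.1

**Correctness.** The rounding rules below ensure that the maxima in Algorithm 1 exist. Define
$$V_i(c)=\sum_j\max_{p\ge c}(p-c)D_j(p)+\sum_t\frac{(a_t-c)_+^2}{4b_t},$$
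with sums over $B(i)$. By induction, $D_j(p)\le\sum_{t\text{ below }j}(a_t-p)_+/b_t$. For $p\ge c$ this gives
$$(p-c)D_j(p)-(p-\hat c)_+D_j(p)\le\int_c^{\hat c}\sum_{t\text{ below }j}\frac{(a_t-c')_+}{b_t}\,dc'.$$
Summing over $j$ and adding the market terms yields $V_i(c)-V_i(\hat c)\le\Phi(c)-\Phi(\hat c)\le\varepsilon$.

Define strategies from the leaves upward. At an offer with $c\ge a_s$ and $q\ge D_i(c)$, firm $i$ follows the algorithm. At any other offer it takes an arbitrary $\varepsilon$-optimal decision, which exists by (1). Then $j$ never buys more than $D_j(p)$ at a price $p\ge a_s$. So no decision of $i$ at cost $c\ge a_s$ earns more than $V_i(c)$. The algorithm's offers are accepted and earn at least $V_i(\hat c)$. Hence the profile is an $\varepsilon$-equilibrium.

**Part 1.** Take a uniform grid on $[a_s,\bar a]$ with mesh at most $\varepsilon/(2\sum_ta_t/b_t)$ and with points of polynomial length. Each step lowers $\Phi$ by at most $\varepsilon/2$. Round $c$ up to the grid. For $c>\bar a$, put $\hat c=c$; all demands vanish there.

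Each $D_j$ is constant on every grid cell $(g,g']$, so optimal prices lie on the grid. Its values are sums of terms $(a_t-g)_+/(2b_t)$ and have polynomial length. Enumerating prices recursively uses polynomial space.

**Part 2.** Use binary search to extract a subgrid on which each step lowers $\Phi$ by at most $\varepsilon$, and each step but the last by at least $\varepsilon/2$. It has at most $2W^*/\varepsilon+2$ points. Round up to this subgrid and tabulate every $D_i$.

**Part 3.** Use the uniform grid, but round only in selected cells. We maintain that $D_j$ is nonincreasing and is affine on each of $m_j$ pieces. The pieces are $\{a_s\}$ and intervals $(g,g']$ with grid endpoints. In particular, $D_j$ is upper semicontinuous.

The smallest maximizer of $(p-c)D_j(p)$ over $p\ge c$ is nondecreasing in $c$. This holds because raising $c$ reduces the profit at a lower price at least as much as at a higher price. Label $c$ by the piece containing this maximizer, and by whether the maximizer is interior or is the right endpoint. There are at most $2m_j$ labels, and they occur in order.

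For an endpoint label the quantity sold is constant. For an interior label on a piece with affine formula $\ell$, the quantity is $\ell(c)/2$. This is the first-order condition if the profit is positive; otherwise $\ell\equiv0$.

Binary search finds the cells whose endpoints have different labels. Round up in those cells and in cells containing an intercept of a market in $B(i)$. Elsewhere put $\hat c=c$. The invariant then holds for $D_i$, with $m_i\le6\sum_{j\in B(i)}m_j$, where $m_t=1$ for markets. Thus $m_i\le6^dn$.

Each affine formula is a sum, over distinct markets, of terms $2^{-k}(a_t-c)/b_t$ or $2^{-k}(a_t-g)/b_t$, with $k\le d$ and $g$ on the grid. All numbers therefore have polynomial length. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 4.1

Fix a small $\tau>0$ and put $\eta=\tau^4$. In this proof, constants in $O(\cdot)$ are absolute, and $\theta,\nu,\tau$ are below a sufficiently small absolute constant. We use two kinds of functions, both bounded in absolute value by $10^4$ on $\mathbb R$. Each has an integer *length* $T$ and comes with points $\beta_k$, $k\in\mathbb Z$, satisfying $|\beta_k-k|\le\theta$.

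- A *$(\theta,\nu)$-train* $w$ with drop $h\in\{1/2,1\}$ has affine functions $\ell_k$ of slope $0$ or $1$ with $|\ell_k(\beta_k)-\ell_{k+1}(\beta_k)-h|\le\theta$. Every $u\in[-T,T]$ is *described* by some $\ell_k$, meaning that $\beta_{k-1}-\tau^2\le u\le\beta_k+\tau^2$ and $|w(u)-\ell_k(u)|\le\nu$.
- A *$(\theta,\nu)$-comb* $z$ has *teeth* $I_k=[\beta_k-300\tau,\beta_k+300\tau]$. It satisfies $|\sup_{I_k}z-1|\le\theta$ for $|k|\le T$, and $|z|\le\nu$ on $[-T,T]$ outside the teeth.

**Claim 1.** *Let $w$ be a $(\theta,\nu)$-train of length $T$ and drop $h$. A gate with input $\tau^2w/h$ has output $\tau z$, where $z$ is an $(O(\theta+\nu+\tau),O(\sqrt{\nu+\tau}))$-comb of length $T-1$.*

*Proof.* Keep the points $\beta_k$. By (3), $|y-u|\le201\tau$, so $|z|\le202$.

If $|u|\le T-1$ and $u$ is outside the teeth, the same $\ell_k$ describes $u$ and $y$. Then (3) gives $(y-u)^2=O(\tau^2(\nu+\tau))$, as required.

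Let $u\in I_k$ with $|k|\le T-1$. Each of $w(u)$ and $w(y)$ is within $O(\nu+\tau)$ of $\ell_k(\beta_k)$ or $\ell_{k+1}(\beta_k)$. So (3) gives $z(u)\le1+O(\theta+\nu+\tau)$.

For the lower bound, take $u=\beta_k+\tau(1-\chi)$, where $\chi=C(\theta+\nu+\tau)$ for a large constant $C$. The objective at $\beta_k-2\tau^2$ exceeds its value at any point of $(\beta_k+\tau^2,u+201\tau]$ by at least
$$\tau^2\big(1-(1-\chi)^2-O(\theta+\nu+\tau)\big)>\eta.$$
Hence $y\le\beta_k+\tau^2$ and $z(u)\ge1-\chi-2\tau$. ∎

**Claim 2.** *Let $z$ be a $(\theta,\nu)$-comb of length $T$, and let $w$ be the output of a gate.*

- *(i) With input $z/16$, the function $2w(u/2+1/4)$ is an $(O(\theta+\nu+\tau),O(\sqrt\nu+\tau))$-train of length $2(T-200)$ and drop $1/2$.*
- *(ii) With input $z$, the function $w(u+1/2)$ is an $(O(\theta+\tau),301\tau)$-train of length $T-200$ and drop $1$.*

*Moreover, $w$ satisfies the conclusions of Lemma 4.1 with $L=T-200$ and $\delta=O(\theta+\sqrt\nu+\tau)$, where $\rho=1/4$ in (i) and $\rho=1/2$ in (ii).*

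*Proof.* By (3), $|y-u|<142$, which gives the global bounds. Let $|u|\le T-150$, and consider only points within distance $143$ of $u$. The supremum of the objective on a tooth $I_k$ is $1/16-(u-k)^2$ in (i) and $1-(u-k)^2$ in (ii), up to $O(\theta+\tau)$. Outside the teeth, the objective is within $\nu$ of $-(y-u)^2$.

In (ii), the nearest tooth gives at least $3/4-O(\theta+\tau)$. So $y$ lies in a tooth $I_k$ with $|u-k|\le1/2+O(\theta+\tau)$, and $|w(u)-(u-\beta_k)|\le301\tau$.

In (i), the optimum is at least $-\nu$, as we see by using $u$ itself or the tooth containing it. There are two cases.

- If $y\in I_k$, then $|u-k|\le1/4+O(\theta+\nu+\tau)$ and $w(u)=u-\beta_k+O(\tau)$.
- If $y$ is outside the teeth, then $\operatorname{dist}(u,\mathbb Z)\ge1/4-O(\theta+\nu+\tau)$. So $u$ is also outside the teeth, and (3) gives $w(u)=O(\sqrt\nu+\tau)$.

This proves the approximation of $W_\rho$. It also supplies the affine functions $u-\beta_k$ and $0$ for the trains.

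It remains to show that the transitions are narrow. Near a drop of $W_\rho$, only the two adjacent cases occur. The values of $y$ in the right case exceed those in the left case by at least $1/5$. Adding the optimality inequalities at $u<u'$ gives
$$(y(u)-y(u'))(u'-u)\le\eta.$$
Let $\beta'$ be the supremum of the nearby points in the left case. Every point in the right case is then at least $\beta'-5\eta$. Since $10\eta\le\tau^2$, these points $\beta'$ serve as the transition points of the train, even after dilation. Outside the relevant range use the drops of $W_\rho$. The drop sizes follow from the affine formulas. ∎

To build the clock, start with the sum of switches at the integers $-1001,\dots,1001$. This is a $(0,\tau)$-train of length $1000$ and drop $1$. One round acts on a $(\theta,301\tau)$-train of length $T$ and drop $1$ as follows.

| Step | Result | Displacement | Noise | Length |
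|---|---|---|---|---|
| Claim 1 | comb | $O(\theta+\tau)$ | $O(\tau^{1/2})$ | $T-1$ |
| Claim 2(i) | train | $O(\theta+\tau^{1/2})$ | $O(\tau^{1/4})$ | $2T-402$ |
| Claim 1 | comb | $O(\theta+\tau^{1/4})$ | $O(\tau^{1/8})$ | $2T-403$ |
| Claim 2(ii) | train | $O(\theta+\tau^{1/4})$ | $301\tau$ | $2T-603$ |

After $m=\lceil\log_2L\rceil$ rounds, the length is $603+397\cdot2^m$. The displacement is at most $C^m\tau^{1/4}$ for an absolute constant $C$. One more application of Claims 1 and 2 gives either waveform with accuracy $O(C^m\tau^{1/4})$.

Take $\tau=(\delta/C_1^{m+1})^4$ for a large constant $C_1$. This gives accuracy $\delta$ and meets every smallness assumption. The circuit has $4m+2$ gates, and its numbers have polynomial length. ∎

### C.2 Proof of Lemma 4.2

Put
$$H=10^{13}2^r,\qquad\lambda=\frac1{100H},\qquad\gamma=\frac\lambda{10^4},\qquad K=\frac4\gamma,\qquad\delta=\frac\gamma K.$$
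We take $\eta\le\gamma$ small enough for every clock used, after its dilations.

**A selection gate.** Let the set of *offsets* be $\Omega=\{-\frac18,\frac18\}$ or $\Omega=\{-\frac5{16},-\frac3{16},\frac5{16}\}$, with least element $o_1$. Given a *bonus* $\varphi\in[0,1]$, put $\varphi_{o_1}=\varphi$ and $\varphi_o=0$ for the other offsets. Let $g$ be a positive combination of circuit outputs with $|g|\le H$.

**Claim 3.** *There is a gate, with input $\lambda g$ plus at most three weighted clocks, whose output $w$ satisfies $|w|\le H/2$ and the following for all integers $0\le k<2^r$.*

- *(a) If $|u-(k-\frac14)|\le2\gamma$, then $|w(u)+\frac14+o_1|\le4\gamma$.*
- *(b) If $|u-k|\le2\gamma$, then $|w(u)+o|\le4\gamma$ for a "selected" offset $o$ such that, for all $o'\in\Omega$,*
$$\sup_{|y-k-o|\le\gamma}g(y)+\varphi_o\ \ge\ \inf_{|y-k-o'|\le\gamma}g(y)+\varphi_{o'}-0.01.$$

*Proof.* Call the points of $\mathbb Z+\Omega$ *candidates*. Let $\mu$ be the left-continuous function of period $1$ that has slope $K$ between candidates and satisfies $\mu(k+o)=o^2+\lambda\varphi_o\in[0,1]$. Candidates are at least $1/8$ apart, so $\mu$ jumps down at each of them. The jumps in one period sum to $K$. Away from the candidates, $\mu$ is therefore a constant plus a positive combination of translates of $W_{1/2}$, with total weight $K$.

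Replace these sawtooths by clocks with $L=2H$ and accuracy $\delta$, obtaining $\tilde\mu$. Use the input $\tilde\mu+\lambda g$. The constant term does not affect the gate's choices and is omitted from the circuit. By (3), both $|y-u|$ and $|w|$ are at most $\sqrt{2\cdot10^4K+3}+1\le H/2$. All relevant points thus lie in $[-H,H]$. On this interval, Lemma 4.1 gives:

- $\tilde\mu\le1-K\gamma+K\delta<-2$ at points farther than $\gamma$ from all candidates;
- $\tilde\mu\le\mu(x)+2\gamma$ within $\gamma$ of a candidate $x$;
- $\tilde\mu(x-2\delta)\ge\mu(x)-3\gamma$ for each candidate $x$.

The candidate nearest to $u$ shows that the optimum exceeds $-1/2$. So $y$ is within $\gamma$ of a candidate $x$, say with offset $o$, and $|y-u|\le2$.

Let $u_0$ be $k-\frac14$ in (a) and $k$ in (b). Give a candidate $x$ with offset $o$ the score $S(x)=o^2-(x-u_0)^2$. Comparing $y$ with $x'-2\delta$, where $x'=k+o'$, gives
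$$S(x)+\lambda(g(y)+\varphi_o)\ge S(x')+\lambda(g(x'-2\delta)+\varphi_{o'})-32\gamma.\tag{4}$$
The error consists of $5\gamma$ from $\tilde\mu$, at most $13\gamma$ from each square, and $\eta$. In particular, $S(x)>S(x')-1/16$.

In (a), $S(k+o)=-o/2-1/16$. The score of $k+o_1$ is nonnegative and exceeds the other scores in $k+\Omega$ by at least $1/16$. All remaining candidates score at most $(5/16)^2-(7/16)^2<-1/16$. Hence $x=k+o_1$.

In (b), the candidates in $k+\Omega$ score $0$, and all others score at most $-3/8$. Hence $x\in k+\Omega$, and dividing (4) by $\lambda$ gives the stated inequality. In both cases $|w(u)-(u_0-x)|\le4\gamma$. ∎

**Encodings.** Let $F:\{0,\dots,2^m-1\}\to\{0,1\}$ with $m\le r$. An output $w$ *encodes* $F$ if $|w|\le H/2$ and there are levels $e_k$ such that, for every $k$ in the domain:

- within $2\gamma$ of $k-\frac14$, we have $|w-e_k|\le0.01$;
- within $2\gamma$ of $k$, we have $|w-e_k-\frac14|\le0.01$ if $F(k)=1$, and $w\le e_k+\frac18+0.01$ if $F(k)=0$.

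The encoding is *level* if $e_k$ does not depend on $k$. Suppose a selection gate selects $o_1$ exactly when $F(k)=1$. Then its output is a level encoding of $F$, with $e_k=-\frac14-o_1$.

**Variables.** Let $0\le i<r$ and $P=2^{i+1}$. The function
$$P\,W_{1/4}\big((u-\tfrac{3P}4+\tfrac12)/P\big)$$
is affine on $(k-\frac12,k+\frac12)$, with slope equal to bit $i$ of $k$. A clock with $L=2^r+1$ and accuracy $1/(1000P)$, translated and dilated in this way, encodes that bit.

**NOT and NAND.** Let $w_1,\dots,w_l$ encode $F_1,\dots,F_l$, where $l\in\{1,2\}$. Use two offsets, $g(y)=\sum_jw_j(y-\frac18)$, and $\varphi=\frac l4-\frac1{16}$. Let $e$ be the sum of the levels at $k$.

Near $k-\frac18$, the value $g+\varphi$ is within $0.02$ of $e+\frac l4-\frac1{16}$. Near $k+\frac18$, we have $g\ge e+\frac l4-0.02$ if all $F_j(k)=1$, and $g\le e+\frac l4-\frac18+0.02$ otherwise. Since $\frac1{16}-0.04>0.01$, the gate selects $o_1$ exactly when some $F_j(k)=0$.

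**Folding.** Let $w$ be a level encoding of $F$, with level $e$. Use three offsets, $g(y)=w(2y+\frac38)$, and $\varphi=\frac3{16}$. The candidates in $k+\Omega$ read $w$ near $2k-\frac14$, $2k$ and $2k+1$.

With its bonus, the first candidate has value within $0.01$ of $e+\frac3{16}$. Each of the others has value at least $e+\frac14-0.01$ if its bit is $1$, and at most $e+\frac18+0.01$ if its bit is $0$. So the output is a level encoding of
$$k\mapsto\neg\big(F(2k)\vee F(2k+1)\big).$$

**Evaluating $\Psi$.** Assign the innermost variable to the lowest bit, the next to the next bit, and so on. Delete repeated clauses and write the matrix as a NOT/NAND formula of polynomial size and depth $O(\log(r+1))$. This gives a level encoding of its truth table.

Eliminate an existential quantifier by a fold followed by NOT. Eliminate a universal quantifier by NOT followed by a fold. Each step uses the previous circuit once. Finish with two NOT gates. On $[-\gamma,\gamma]$, the output $w$ is then at least $1/10$ if $\Psi$ is true and at most $-1/10$ if it is false.

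Put $\kappa=\gamma^2/H$. For $|y|>\gamma$ we have $\kappa w(y)-y^2\le-\kappa H/2$, so the required gap follows. Every clock has size and depth $O(r)$. Each node undergoes polynomially many translations and dilations. The circuit therefore has depth $O(r)$, and its description and $\eta$ have polynomial length. ∎

### C.3 Proof of Lemma 4.3

Let $p\ge1$. By (1) with $a=0$, every decision of $j$ with utility at least $-\varepsilon$ has $px\le Q$. So a limit of $Q$ does not reduce the supremum of its utility.

Let $\bar x=x_j(p,Q)$. For every $q\ge\bar x$, the decision at $(p,q)$ is free, since the decision at $(p,Q)$ remains feasible. For $q<\bar x$ the purchase is less than $\bar x$. We can therefore choose a free reference decision whose purchase satisfies
$$x_j(p,q)\le D_j(p)+\varepsilon/p\quad\text{for all }q.\tag{5}$$
By (1) with $a=4$, we have $pD_j(p)\le5n\varepsilon\le\xi$ for $p\ge5$.

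Write the utility of $i$ as
$$\sum_j(p_j-c)x_j+\sum_t(a_t-c-b_tq_t)q_t-c\Big(x-\sum_jx_j-\sum_tq_t\Big).\tag{6}$$
Assign these terms the benchmarks $S_j$, $(a_t-c)_+^2/(4b_t)$ and $0$. By (5), no term exceeds its benchmark by more than $\varepsilon$.

Firm $i$ can nearly reach all benchmarks at once. For $c\le p<5$, let it offer $(p-\sqrt\varepsilon,D)$ to $j$, where $D=D_j(p)$. Suppose $j$ buys $x'$ and earns revenue $R'$. Let $R$ be the revenue of its reference decision. Then
$$R'-(p-\sqrt\varepsilon)x'\ge R-(p-\sqrt\varepsilon)D-\varepsilon,\qquad R-pD\ge R'-px'-2\varepsilon.$$
Adding gives $x'\ge D-3\sqrt\varepsilon$. Net of the cost of all $D$ units, $i$ earns at least $(p-c)D-(Q+15)\sqrt\varepsilon$ on this arc. Prices $p\ge5$ contribute at most $5n\varepsilon$ to $S_j$. So $i$ can secure the sum of the benchmarks, less $n(Q+15+5n)\sqrt\varepsilon$.

In a free decision, every term of (6) is consequently at least its benchmark minus $\xi$. The last term gives (a), and the market terms give (b). The inequality $(p_j-c)x_j\ge S_j-\xi$ and (5) give (c). Finally, $(p_j-c)x_j\ge-\xi$ and (1) give (d). ∎

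### C.4 Proof of Lemma 4.4

We have $Q=O^*(1)$ and $\sqrt\xi=O^*(\sigma^{2N+10})$. All $1/M_i$ and $1/\omega_j$ are $O^*(\sigma^{-N-2})$. Hence the errors in Lemma 4.3 are $O^*(\sigma^8)$ even after division by any $M_i$ or $\omega_j$. Prices of at least $5$ earn at most $\xi$ and can be disregarded below.

Let $i$ be $v$ or a gate. Put $U_i=d_i\sigma^{-2/3}$, where $d_i$ is its distance from $s$. For $|u|\le U_i$, let $x_j(u)$ be the sale to a child firm $j$ in the reference decision of $i$ at price $P_i(u)$. Define $w_j(u)$ by
$$x_j(u)=\kappa_j\sigma^2M_i\,w_j(u)+\begin{cases}M_j(1-\sigma u)&\text{if }j\text{ is a gate},\\ \omega_j\zeta_j^2(2+\zeta_j)/2&\text{if }j\text{ is a switch}.\end{cases}\tag{7}$$
We show from the leaves upward that these functions extend to an $\eta$-run on $\mathbb R$.

**Switches.** Lemma 4.3(a),(b) give $D_j/\omega_j=\Delta_{\zeta_j}+O^*(\sigma^8)$. By (c), the price charged to $j$ maximizes (2) to within $O^*(\sigma^8)$, with parameters $\zeta_j$ and $\zeta'=z_i(1-\sigma u)$. So it is within $O^*(\sigma^4)$ of one of the two peaks, and that peak is within $O^*(\sigma^8)$ of the best value.

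Now $\zeta'-\zeta_j=z_i\sigma(\alpha-u)$. The low peak therefore requires $u\le\alpha+O^*(\sigma^7)$, and the high peak requires $u\ge\alpha-O^*(\sigma^7)$. Also $\zeta'-\zeta_j=O^*(\sigma^{1/3})$ on our range. By Example 1 and the choice of $\omega_j$, the value $w_j(u)$ is $1+O^*(\sigma^{1/3})$ at the low peak and $O^*(\sigma^{1/3})$ at the high peak. This is the switch condition. For $|u|>U_i$, use the exact step function.

**Gates.** Suppose the outputs below a gate $j$ have been extended. By (3) and induction, $f_j=O^*(1)$ on $\mathbb R$. Add (7) over the children of $j$, and add its local market. Lemma 4.3(a),(b) give
$$D_j(P_j(y))=M_j\big[1-\sigma y+\sigma^2(f_j(y)+C_j+O^*(\sigma))\big]\qquad(|y|\le U_j),\tag{8}$$
where $C_j=O^*(1)$ is a constant contributed by the switches.

Every market below a child firm of $j$ has size $O^*(\sigma M_j)$. So Lemma 4.3(d) with $a=0$ also gives the global estimate
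$$D_j(p)=M_j\big[(2-p)_+/z_j+O^*(\sigma)\big]\qquad(p\ge1).\tag{9}$$

Let the seller $i$ have cost $c=P_i(u)$ with $|u|\le U_i$, and write $p=P_j(y)$. Then $p-c=z_j(1-2\sigma u+\sigma y)$. For $c\le p\le5$, (9) gives
$$\frac{(p-c)D_j(p)}{z_jM_j}=\big((1-\sigma u)^2-\sigma^2(y-u)^2\big)_++O^*(\sigma).$$
By Lemma 4.3(c), the chosen $y$ has $|y-u|=O^*(\sigma^{-1/2})$, so $|y|\le U_j$. On that range, (8) gives the sharper formula
$$\frac{(p-c)D_j(p)}{z_jM_j}=(1-\sigma u)^2+\sigma^2\big[f_j(y)-(y-u)^2+C_j+O^*(\sigma^{1/3})\big].$$

The chosen $y$ therefore maximizes $f_j(y)-(y-u)^2$ on $[-U_j,U_j]$ to within $O^*(\sigma^{1/3})\le\eta$. Points outside this interval are at least $\sigma^{-2/3}$ from $u$, so they are worse than $u$ itself. Finally, (7), (8) and Lemma 4.3(c) give $w_j(u)=u-y+O^*(\sigma)$. This is the gate condition. For $|u|>U_i$, put $w_j(u)=u-y$ for any $\eta$-maximizer $y$.

This completes the run. Adding (7) for the root to the sales in the two markets of $v$ gives the stated formula. ∎

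### C.5 Proof of Theorem 4.1

As in (9), $D_v(p)=\Delta_\zeta(p)+O^*(\sigma)$ for all $p\ge1$. By Lemma 4.3(c) and Example 1, the price of the source is within $O^*(\sqrt\sigma)$ of $p^L=P_v(0)$ or of $p^H\ge5/2$. Let $\Pi^0=(\zeta+\zeta^2/2)^2$ be the common peak value in (2).

Below the root, intercept $4$ occurs only at switches. Every switch has a gate as its seller, so its markets have size $O^*(\sigma^3)$. Lemma 4.3(a),(b), together with (d) for $a=2$, give $D_v(p)=\Delta_\zeta(p)+O^*(\sigma^3)$ for $p\ge9/4$. The best value of $(p-a_s)D_v(p)$ near $p^H$ is thus $\Pi^0+O^*(\sigma^3)$.

Near $p^L$, write $p=P_v(y)$ with $|y|\le\sigma^{-2/3}$. Since $(p^L-a_s)M_v=4z_v^2$, Lemma 4.4 gives
$$(p-a_s)D_v(p)=\Pi^0+4z_v^2\sigma^2\big[\kappa w(y)-y^2+O^*(\sigma^{1/3})\big].$$
Because $w=O^*(1)$, restricting $y$ to this range does not change the supremum in Lemma 4.2. The best value here is therefore at least $\Pi^0+z_v^2\sigma^2\kappa/5$ if $\Psi$ is true, and at most $\Pi^0-z_v^2\sigma^2\kappa/5$ if it is false.

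This gap exceeds $O^*(\sigma^3)+2\xi$. So the source prices near $p^L$ if $\Psi$ is true and near $p^H$ otherwise. By Lemma 4.3(c), its sale is within $O^*(\sqrt\sigma)$ of $\Delta_\zeta(p^L)$ or $\Delta_\zeta(p^H)$, respectively. The stated bounds follow from Example 1. ∎

### C.6 Proof of Corollary 4.2

Apply Theorem 4.1 with $\zeta=1$. Multiplying all $1/b_t$ by one constant scales quantities and utilities, and leaves equilibrium prices unchanged. Clear denominators and divide by a large power of two. Each $1/b_t$ is then a sum of distinct terms $2^{-k}$, with $k\ge1$ polynomially bounded. Replace $t$ by one path for each term. The path has $k$ firms and ends in a market with price $a_t-X$.

By induction on $k$, in any equilibrium the first firm of this path buys $\min\{q,(a_t-p)_+/2^k\}$ when offered $(p,q)$ with $p>0$. Indeed, this formula makes the best revenue from sending $q$ units into the path equal to $\max_{0\le x\le q}x(a_t-2^kx)$, which yields the formula for $k+1$.

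Splitting $q$ units optimally among the paths gives $\max_{0\le x\le q}x(a_t-b_tx)$. This is also the best revenue from at most $q$ units in the market they replace. Given an equilibrium of the new tree, replace each total quantity $q$ offered to these paths by a sale of $\min\{q,a_t/(2b_t)\}$ to $t$. Every decision remains optimal, so we obtain an equilibrium of the rescaled original tree with the same source price. Theorem 4.1 now applies. ∎
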